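\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Mc{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Monotone Martingale Transport Plans\\ and a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof that two probability measures on the line in convex order have exactly one left-monotone martingale coupling, and that this coupling maximizes every performance function of martingale Spence-Mirrlees type. The marginals may have atoms. Optimizers are shown to be left-monotone by comparison with one explicit competitor, and uniqueness reduces to the maximum principle for a convex function on an interval.
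\end{abstract}

\section{Introduction}

A recurring theme of optimal transport, best known from Brenier's theorem \cite{Br91}, is that optimal plans can be recognized from the shape of their support. In the martingale transport problem, which grew out of robust finance \cite{HoNe12,BeHePe13,GaHeTo14}, a shape of this kind was found by Beiglb\"ock and Juillet \cite{BeJu16}. They introduced left-monotone plans and proved that there is exactly one for any two marginals in convex order. Henry-Labord\`ere and Touzi \cite{HeTo16} identified the martingale Spence-Mirrlees condition as a criterion for its optimality, under restrictions on the marginals which were lifted by Beiglb\"ock, Henry-Labord\`ere and Touzi \cite{BeHeTo17}. For non-smooth performance functions, see \cite{NuSt18} and \cite[Section 6.1]{NuStTa20}.

The existing proofs rest on a fair amount of theory. The passage from optimality to left-monotonicity goes through a general monotonicity principle, which \cite{BeHeTo17} derives from duality. Uniqueness is obtained in \cite{BeJu16} by comparison with a plan built from shadow measures, whose construction was later simplified in \cite{BeHoNo22}. Griessler \cite{Gr16} has a short deduction of uniqueness, but it uses both the shadow construction and a converse to the monotonicity principle, proved through irreducible components and dual optimizers. The argument of \cite{BeHeTo17}, written for an atomless first marginal, starts from the fact that the plan lives on two graphs, turns it into a Skorokhod embedding of barrier type, and applies Loynes' method. Embeddings for general marginals are treated in \cite{BeJu21}.

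This note proves the optimality, existence and uniqueness results of \cite{BeHeTo17} (Theorem 3.3, Proposition 3.5 and Theorem 4.4 of the arXiv version) for arbitrary marginals, without any of these tools. They are collected in Theorem \ref{thm:main}. The contribution is the proof, which consists of a routine compactness lemma and two observations. First, the usual three-point exchange can be carried out on all forbidden configurations at once, by averaging it against a suitable product measure. Second, given a left-monotone plan and any other martingale plan, the difference of their call prices on the event $\{X\le s\}$ is convex in the strike wherever it is positive, and so it is never positive. Besides standard measure theory, we use only Strassen's theorem, and only to know that some martingale coupling exists.

\section{Martingale optimal transport}

Let $X,Y$ be the coordinate maps on $\R^2$, and let $\mu,\nu$ be probability measures on $\R$ with finite first moments. We write $\Pc(\mu,\nu)$ for the set of probability measures on $\R^2$ with marginals $\mu$ and $\nu$, and
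\[
\Mc(\mu,\nu):=\big\{\P\in\Pc(\mu,\nu):\ \E^\P[Y|X]=X\ \text{a.s.}\big\}.
\]
The martingale condition is equivalent to
\begin{equation}\label{eq:mart}
\E^\P[h(X)(Y-X)]=0\quad\text{for all bounded continuous } h.
\end{equation}
Our standing assumption is that $\mu\preceq\nu$ in convex order, that is, $\mu(f)\le\nu(f)$ for all convex $f$. Strassen's theorem \cite{St65} says that this is equivalent to $\Mc(\mu,\nu)\neq\emptyset$. Disintegrations are written $\P(dx,dy)=\mu(dx)\P_x(dy)$, and $\supp$ denotes the closed support of a measure.

A \emph{performance function} is a Borel function $c:\R^2\to\R$ such that $c(x,y)\le a(x)+b(y)$ for some $a\in\L^1(\mu)$ and $b\in\L^1(\nu)$. The associated transport problem is
\[
\mathbf{P}(c):=\sup_{\P\in\Mc(\mu,\nu)}\E^\P[c(X,Y)]\ \in\ [-\infty,\infty).
\]
We need the supremum to be attained for certain $c$ which are not semicontinuous. It is well known that fixed marginals allow one to treat Borel functions of a single coordinate as continuous ones, see e.g.\ \cite[Section 7]{BeNuTo17}.

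\begin{Lemma}\label{lem:attain}
Let $c$ be a performance function such that $c(x,\cdot)-c(0,\cdot)$ is continuous for every $x$. Then $\mathbf{P}(c)$ has a solution.
\end{Lemma}

\begin{proof}
The set $\Pc(\mu,\nu)$ is weakly compact by Prokhorov's theorem. Since $|X|+|Y|$ is uniformly integrable over this set, \eqref{eq:mart} passes to weak limits, and $\Mc(\mu,\nu)$ is compact too. It therefore suffices to show that $\P\mapsto\E^\P[g]$ is lower semicontinuous on $\Pc(\mu,\nu)$, where $g(x,y):=a(x)+b(y)-c(x,y)\ge0$.

Write $g(x,y)=F(x)(y)+G(y)$ with
\[
F(x):=a(x)+c(0,\cdot)-c(x,\cdot)\in C(\R),\qquad G:=b-c(0,\cdot).
\]
Under locally uniform convergence, $C(\R)$ is a Polish space whose Borel $\sigma$-field is generated by the evaluations, so $F$ is Borel. Given $\varepsilon>0$, Lusin's theorem provides compact sets $K,L\subset\R$ with $\mu(K^c)+\nu(L^c)\le\varepsilon$ such that $F|_K$ and $G|_L$ are continuous. Then $g|_{K\times L}$ is continuous. For $N>0$, the function equal to $g\wedge N$ on $K\times L$ and to $N$ elsewhere is bounded and lower semicontinuous, and its expectation is within $N\varepsilon$ of $\E^\P[g\wedge N]$ for all $\P\in\Pc(\mu,\nu)$. Thus $\P\mapsto\E^\P[g\wedge N]$ is lower semicontinuous, as a uniform limit of such maps. So is its supremum over $N$.
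\end{proof}

\section{Monotone transport plans}

We work with the notion of monotonicity of \cite{BeJu16}.

\begin{Definition}\label{def:mon}
A plan $\P\in\Mc(\mu,\nu)$ is left-monotone if $\P(\Gamma)=1$ for a Borel set $\Gamma\subset\R^2$ which contains no three points $(x,y_0),(x,y_1),(x',y')$ with
\begin{equation}\label{eq:bad}
x<x'\quad\text{and}\quad y_0<y'<y_1.
\end{equation}
\end{Definition}

\begin{Definition}\label{def:SM}
A function $c:\R^2\to\R$ satisfies the martingale Spence-Mirrlees condition if $c(x',\cdot)-c(x,\cdot)$ is strictly convex whenever $x<x'$.
\end{Definition}

This derivative-free formulation is taken from \cite{NuSt18}. In \cite{BeHeTo17} it is assumed that $c$ is continuously differentiable in $x$ and that each $c_x(x,\cdot)$ is strictly convex. That case is covered, because then $c(x',\cdot)-c(x,\cdot)=\int_x^{x'}c_x(\xi,\cdot)\,d\xi$.

\begin{Theorem}\label{thm:mon}
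Let $c$ be a performance function satisfying the martingale Spence-Mirrlees condition, with $\mathbf{P}(c)>-\infty$. Then every solution $\P$ of $\mathbf{P}(c)$ is left-monotone.
\end{Theorem}

The three-point exchange below is the one used in \cite{BeJu16,BeHeTo17}. For discrete marginals it can be applied to $\P$ directly, as in \cite{BaSc19}. Averaging an exchange against a product measure is familiar from Gangbo and McCann's proof of cyclical monotonicity \cite{GaMc96}. Here two of the three points must share their first coordinate, so we draw these two independently given that coordinate.

\begin{proof}
Let $O$ be the open set of all $z=(x,y_0,y_1,x',y')\in\R^5$ satisfying \eqref{eq:bad}. For $z\in O$, write $y'=\lambda y_0+(1-\lambda)y_1$ with $\lambda\in(0,1)$, and set
\begin{align*}
\alpha_z&:=\lambda\delta_{(x,y_0)}+(1-\lambda)\delta_{(x,y_1)}+\delta_{(x',y')},\\
\beta_z&:=\lambda\delta_{(x',y_0)}+(1-\lambda)\delta_{(x',y_1)}+\delta_{(x,y')}.
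\end{align*}
These two measures have the same marginals, and both give $h(X)(Y-X)$ the integral $h(x)(y'-x)+h(x')(y'-x')$. Moreover $\beta_z(c)>\alpha_z(c)$, by strict convexity of $c(x',\cdot)-c(x,\cdot)$. Define
\[
\rho(dz):=\mu(dx)\,\P_x(dy_0)\,\P_x(dy_1)\,\P(dx',dy'),
\]
\[
\alpha:=\int_O\alpha_z\,\rho(dz),\qquad
\beta:=\int_O\beta_z\,\rho(dz),\qquad
\Q:=\P+\tfrac13(\beta-\alpha).
\]
Under $\rho$, each of the points $(x,y_0)$, $(x,y_1)$, $(x',y')$ has law $\P$. Hence $\alpha\le3\P$ and $\Q\ge0$. The common marginals of $\alpha$ and $\beta$ are dominated by $3\mu$ and $3\nu$, so $X$, $Y$ and $c^+$ are integrable under both measures. It follows that $\Q$ has marginals $\mu,\nu$ and satisfies \eqref{eq:mart}. Since $\mathbf{P}(c)$ is finite, we have $c\in\L^1(\P)\subset\L^1(\alpha)$, and optimality gives
\[
0\ \ge\ \E^\Q[c]-\E^\P[c]\ =\ \frac13\int_O\big(\beta_z(c)-\alpha_z(c)\big)\,\rho(dz).
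\]
The integrand is strictly positive, so $\rho(O)=0$.

By Fubini's theorem there is a Borel set $A$ with $\mu(A)=1$ such that, for $x\in A$, the section $O_x\subset\R^4$ is null for $\P_x\otimes\P_x\otimes\P$. Being open, $O_x$ is then disjoint from $\supp\P_x\times\supp\P_x\times\supp\P$. Consequently
\[
\Gamma:=\big\{(x,y)\in\supp\P:\ x\in A,\ y\in\supp\P_x\big\}
\]
contains no configuration \eqref{eq:bad}. This set is Borel, because $y\in\supp\P_x$ means that $\P_x((y-\frac1n,y+\frac1n))>0$ for all $n\geq 1$. Finally, $\P(\Gamma)=1$ by disintegration.
\end{proof}

\section{Uniqueness of the left-monotone plan}

Uniqueness will follow from an inequality between call prices. For the plan constructed from shadows, this inequality is the convex-order minimality of \cite{BeJu16}, and Griessler \cite{Gr16} also reaches uniqueness by establishing it for every left-monotone plan. We derive it directly from Definition \ref{def:mon}. The underlying picture, in which a potential is affine away from a contact set, also appears in the convex hull formula for the shadow in \cite{BeHoNo22}.

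\begin{Lemma}\label{lem:comp}
Let $\P,\Q\in\Mc(\mu,\nu)$, with $\P$ left-monotone. Then
\[
\E^\P\big[(Y-k)^+\1_{\{X\le s\}}\big]\le\E^\Q\big[(Y-k)^+\1_{\{X\le s\}}\big]
\quad\text{for all } s,k\in\R.
\]
\end{Lemma}

\begin{proof}
Fix $s$, and let $\Gamma$ be a set as in Definition \ref{def:mon} for $\P$. As $Y$ has the same law under both plans,
\begin{align}
D(k)&:=\E^\P\big[(Y-k)^+\1_{\{X\le s\}}\big]-\E^\Q\big[(Y-k)^+\1_{\{X\le s\}}\big]\label{eq:left}\\
&\phantom{:}=\E^\Q\big[(Y-k)^+\1_{\{X>s\}}\big]-\E^\P\big[(Y-k)^+\1_{\{X>s\}}\big].\label{eq:right}
\end{align}
The function $D$ is continuous and tends to $0$ at $+\infty$. By the martingale property, $(Y-k)\1_{\{X\le s\}}$ has the same mean under $\P$ and $\Q$. We may thus replace $(Y-k)^+$ by $(k-Y)^+$ in \eqref{eq:left}, which shows that $D$ also tends to $0$ at $-\infty$.

We claim that
\begin{equation}\label{eq:contact}
D(k)\le0\quad\text{whenever }(x',k)\in\Gamma\text{ for some }x'>s.
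\end{equation}
Indeed, for such $k$ and any $x\le s$, left-monotonicity places the section $\Gamma_x$ in one of the half-lines $(-\infty,k]$ and $[k,\infty)$, on each of which $y\mapsto(y-k)^+$ is affine. For $\mu$-a.e.\ $x\le s$ we have $\P_x(\Gamma_x)=1$, and both $\P_x$ and $\Q_x$ have mean $x$. Using Jensen's inequality for $\Q_x$, we get
\[
\int(y-k)^+\,\P_x(dy)=(x-k)^+\le\int(y-k)^+\,\Q_x(dy).
\]
Integration over $x\le s$ proves \eqref{eq:contact}.

Suppose now that the open set $\{D>0\}$ is non-empty, and let $I$ be one of its connected components. By \eqref{eq:contact}, $\Gamma$ does not meet $(s,\infty)\times I$, so $\P[X>s,\,Y\in I]=0$. The second expectation in \eqref{eq:right} is therefore affine in $k\in I$, while the first is convex. Thus $D$ is convex on $I$ and tends to $0$ at both ends of $I$, finite or not. This forces $D\le0$ on $I$, a contradiction.
\end{proof}

We can now prove the main result.

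\begin{Theorem}\label{thm:main}
Let $\mu\preceq\nu$ be probability measures on $\R$ with finite first moments.
\begin{enumerate}
\item[\rm(i)] The set $\Mc(\mu,\nu)$ contains exactly one left-monotone plan $\widehat\P$.
\item[\rm(ii)] The plan $\widehat\P$ solves $\mathbf{P}(c)$ for every performance function $c$ satisfying the martingale Spence-Mirrlees condition. If $\mathbf{P}(c)>-\infty$, it is the only solution.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) The function $c_0(x,y):=\tanh(x)\sqrt{1+y^2}$ is continuous, satisfies the martingale Spence-Mirrlees condition, and obeys $|c_0(x,y)|\le1+|y|$. By Lemma \ref{lem:attain} the problem $\mathbf{P}(c_0)$ has a solution, which is left-monotone by Theorem \ref{thm:mon}.

If $\P$ and $\Q$ are both left-monotone, Lemma \ref{lem:comp} applies in both directions, so its inequality is an equality. Taking right derivatives in $k$ gives
\[
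\P[X\le s,\,Y>k]=\Q[X\le s,\,Y>k]\quad\text{for all }s,k\in\R,
\]
and hence $\P=\Q$.

(ii) If $\mathbf{P}(c)=-\infty$, every martingale plan is a solution. Otherwise, note that $c(x,\cdot)-c(0,\cdot)$ is finite and either convex or concave, hence continuous. A solution exists by Lemma \ref{lem:attain}. Every solution is left-monotone by Theorem \ref{thm:mon}, and so equals $\widehat\P$ by (i).
\end{proof}

\begin{Remark}
The condition $\mathbf{P}(c)>-\infty$ is implicit in \cite[Theorem 3.3 and Proposition 3.5]{BeHeTo17} and cannot be dropped. Let $X$ be uniform on $\{-1,1\}$ and $Y=X+Z$, where $Z$ is independent of $X$ and centered, with full support and infinite variance. Let $\mu,\nu$ be the laws of $X,Y$. For $c(x,y)=c_0(x,y)-y^2$, all martingale plans have value $-\infty$ and are therefore optimal, but the law of $(X,Y)$ is not left-monotone.
\end{Remark}

\end{document}
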